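# Minimax Falsification of the Crossover Assumption in Randomized Studies with Rare Absorbent Endpoints and Discrete Biomarkers

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a trial ends by treating those untreated subjects who have not experienced an absorbent endpoint, so that the treatment effect can be stratified by a post-treatment biomarker. Identification rests on a crossover assumption, which Luedtke and Wu showed to be falsifiable. We determine how large a violation must be before it can be detected, measuring a violation by the smallest fraction of subjects whose biomarker must have changed. Consider $n$ subjects randomized 1:1, an untreated event probability of at most $p$, a biomarker with $k$ levels, and $m$ baseline strata. For fixed $k$, with $m\to\infty$ and $np\gg m\log m$, we find the exact asymptotic detection limit whenever $m^{1-1/(2j)}\ll np^2\ll m^{1-1/(2j+2)}$ for an integer $j\ge1$. The limit is $c_{j,k}\,p$, where $c_{j,k}$ is the value of a polynomial extremal problem. Detectability therefore improves in a staircase, with no first-order gain from enlarging the trial within a step. For a binary biomarker the constants are given by a Chebyshev formula, and begin $1/8$, $0.0283$, $0.0124$. The same constants apply to continuous covariates under bounded density and Hölder conditions. We also give the finite-sample detection limit, up to a constant factor, for all $(n,m,k,p)$ with $p\le1/2$, $n\ge mk\log(mk)$ and $np\ge m\log(em)$.

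## 1 Introduction

Suppose that an investigator wants to know how the efficacy of a vaccine varies with the immune response that it induces. This is a principally stratified effect (Frangakis and Rubin, 2002), and an ordinary trial does not identify it because the response is never seen in placebo recipients. Follmann (2006) proposed vaccinating the uninfected placebo recipients at closeout and measuring their responses then. Huang et al. (2013) and Gabriel and Follmann (2016) developed this design further. The endpoint is absorbent, so the responses of placebo cases remain unobserved. Their distribution is recovered by subtraction, under the assumption that the closeout response is distributed as the baseline response would have been.

Luedtke and Wu (2017) gave nonparametric estimators for this design. They also showed that the crossover assumption has one observable implication: the subtraction must not produce negative probabilities in any covariate stratum. They suggested checking this before estimating efficacy, and left the construction of a test open. The value of such a check depends on what it can detect. The quantities being estimated have total mass equal to the event probability $p$, which is small in most vaccine trials. Violations of order $p$ can therefore invalidate the analysis.

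In this work we find the smallest violation that any test can reliably detect. Our first result is exact to first order. For a biomarker with a fixed number of levels, and many strata that contain enough cases on average, the detection limit divided by $p$ converges to a step function of the exponent $\log(np^2)/\log m\in(1/2,1)$, away from the points $3/4,5/6,7/8,\ldots$. For a binary biomarker, a violation of $0.2p$ becomes detectable when $np^2$ passes $m^{1/2}$. One of $0.1p$ becomes detectable only when $np^2$ passes $m^{3/4}$, and one of $0.02p$ only when it passes $m^{5/6}$. Our second result allows the number of biomarker levels to grow. Under two lower bounds on the sample size, it gives the finite-sample limit up to a constant factor, with no logarithmic gap.

Similar inequalities are used to test instrumental variable models (Balke and Pearl, 1997; Kitagawa, 2015; Carr and Kitagawa, 2021). The closest minimax results concern tolerant testing, in which the null hypothesis allows two distributions to differ by $p$ (Ingster, 2001; Canonne et al., 2022; Kania et al., 2025). For $K\le n$ unstructured categories and $p\le\sqrt{K/n}$, Canonne et al. obtain the separation $K^{1/4}n^{-1/2}+(p^2K/n)^{1/4}$, up to logarithms. The first term is the usual two-sample rate (Chan et al., 2014). A crossover study has more structure, because the covariates of the cases reveal how much discrepancy each stratum may contain. On every step of the staircase, our limit is polynomially smaller than the tolerant testing rate. For common endpoints the problem resembles testing nonnegativity (Juditsky and Nemirovski, 2002), and our logarithmic factor agrees with the Gaussian lower bound of Blanchard et al. (2018). We include that regime for completeness; our subject is the dependence on $p$ and on the strata.

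We use the duality between polynomial approximation and moment matching (Lepski et al., 1999; Cai and Low, 2011) and the splitting device of Diakonikolas and Kane (2016). Sample size exponents that depend on the desired accuracy have appeared in other moment problems (Raskhodnikova et al., 2009; Kong and Valiant, 2018). Here we obtain both the locations and the heights of the steps. Our finite-sample lower bound also requires a way of matching moments while fixing the event probability in every stratum.

**Organization of Manuscript.** Section 2 defines the testing problem. Section 3 gives the exact detection limit for a fixed number of biomarker levels. Section 4 treats an arbitrary number of levels, and Section 5 is a discussion. All proofs are in Appendices A to C.

## 2 Notation and Falsifiability

Let $(W,A,S_1,S_0^c,Y_0,Y_1)\sim P^F$. Here $W$ is a baseline covariate, $A$ is the treatment, and $Y_a$ is the binary endpoint under treatment $a$. The biomarker under treatment at baseline is $S_1\in\{1,\ldots,k\}$, where $k\ge2$. The biomarker after crossover, $S_0^c$, takes the same values and is defined when $Y_0=0$. We observe $n$ independent copies of $(W,A,S,Y,S^c)\sim P$. Throughout we assume:

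- **(A1)** Consistency: $Y=Y_A$, $S=S_1$ if $A=1$, and $S^c=S_0^c$ if $A=Y=0$. The biomarkers are otherwise unobserved.
- **(A2)** Randomization: $A$ is a fair coin, independent of $(W,S_1,S_0^c,Y_0,Y_1)$.

The hypothesis to be checked is:

- **(A3)** Crossover assumption: $S_1$ and $S_0^c$ have the same distribution given $Y_0=0$ and $W$.

Let $f_s(w)$ be the density of $\{W=w,S=s\}$ given $A=1$. Let $g_s(w)$ and $r(w)$ be the densities of $\{W=w,Y=0,S^c=s\}$ and $\{W=w,Y=1\}$ given $A=0$. Write $D=(f_s-g_s:s\le k)$. Randomization gives $\sum_sD_s=r$. With $x^-=\max(-x,0)$, define
$$
\psi(y)\equiv\sum_{s=1}^k y_s^-,\qquad \Psi(P)\equiv\int\psi(D(w))\,dw,
$$
where the integral is a sum when $W$ is discrete.

**Theorem 1.** *Among distributions $P^F$ that generate $P$ under (A1) and (A2), the minimum of $P^F(Y_0=0,S_0^c\ne S_1)$ is $\Psi(P)$. One of these distributions satisfies (A3) if and only if $\Psi(P)=0$.*

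The second statement is essentially the falsifiability result of Luedtke and Wu (2017). Their parameter weights each negative part by the treated biomarker distribution. We omit this weight, since it would hide levels that occur only after crossover.

When the $f_s$ are positive, the untreated risk that (A3) assigns to $(w,s)$ is $D_s(w)/f_s(w)$. Its mean is the event probability $\int r$, and the mean of its negative part is $\Psi(P)$. This is why we compare $\Psi$ with the event probability.

We study two models. Both require $\int r\le p$.

- In the *discrete model*, $W\in\{1,\ldots,m\}$ and nothing else is assumed. In particular, stratum sizes and risks are unknown and may be very unequal.
- In the *continuous model*, $W$ has density at most $B$ on $[0,1]^d$, and each $D_s$ has $\beta$-Hölder norm at most $B$. The constants $d$, $\beta>0$ and $B\ge1$ are fixed. Here we define $m\equiv p^{-d/\beta}$.

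Fix $\alpha\in(0,1/2)$. The *detection limit* $\epsilon^\star$ is the infimum of those $\epsilon>0$ for which some possibly randomized test has two properties. It rejects with probability at most $\alpha$ at every $P$ in the model with $\Psi(P)=0$. It rejects with probability at least $1-\alpha$ at every $P$ in the model with $\Psi(P)\ge\epsilon$.

A *Poisson sample of intensity $n'$* consists of a Poisson$(2n')$ number of subjects. Its treated subjects, crossover subjects and untreated cases form independent Poisson processes with intensities $n'f_s$, $n'g_s$ and $n'r$. Our tests draw a fixed number of independent Poisson samples from the trial, with $n'$ a small multiple of $n$. They do not reject if the subjects run out.

## 3 Exact Detection Limit for a Biomarker with Few Levels

### 3.1 Motivation

Let $\mathcal H=\{y\in\mathbb R^k:\sum_sy_s=1\}$, and let $\Sigma\subset\mathcal H$ be the probability simplex. Under (A3), the vector $y(w)=D(w)/r(w)$ is the biomarker distribution of untreated cases in stratum $w$. The null hypothesis says that every $y(w)$ lies in $\Sigma$.

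Consider $m$ similar strata. Each $y(w)$ can be estimated with variance of order $\sigma^2=m/(np^2)$, so no single stratum is informative when $np^2\ll m$. However, the average over strata of a polynomial of degree $i$ in $y(w)$ can be estimated without bias, with variance of order $\sigma^{2i}/m$. This variance vanishes when $np^2\gg m^{1-1/i}$. The trial thus reveals finitely many moments of the vectors $y(w)$.

The best use of these moments is to find a polynomial that dominates $\psi$ and is small on $\Sigma$. Such a polynomial has even degree. We therefore define
$$
c_{j,k}\equiv\inf\Big\{\max_{\Sigma}Q:\ Q\text{ a polynomial of degree at most }2j,\ \ Q\ge\psi\text{ on }\mathcal H\Big\}.\tag{1}
$$

### 3.2 Algorithm and Theoretical Guarantees

We consider sequences of problems with $k$ and $j\ge1$ fixed, under the following conditions:

- **(A4)** $m\to\infty$ and $np/(m\log m)\to\infty$.
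- **(A5)** $np^2/m^{1-1/(2j)}\to\infty$ and $np^2/m^{1-1/(2j+2)}\to0$.

Let $T_j$ be the Chebyshev polynomial of the first kind of degree $j$.

**Theorem 2 (Exact Detection Limit).** *In either model, if (A4) and (A5) hold, then for every $\alpha\in(0,1/2)$,*
$$
\epsilon^\star/p\longrightarrow c_{j,k}.
$$
*If (A4) holds and $np^2/\sqrt m\to0$, then $\epsilon^\star/p\to\infty$. For a binary biomarker,*
$$
c_{j,2}=\max_{u\ge1}\frac{u-1}{2\,T_j(u)^2}.\tag{2}
$$

The first steps for a binary biomarker are as follows.

| Range of $np^2$ | Limit of $\epsilon^\star/p$ |
|---|---|
| $np^2\ll m^{1/2}$ | $\infty$ |
| $m^{1/2}\ll np^2\ll m^{3/4}$ | $1/8$ |
| $m^{3/4}\ll np^2\ll m^{5/6}$ | $\approx0.0283$ |
| $m^{5/6}\ll np^2\ll m^{7/8}$ | $\approx0.0124$ |

We now present the test. Fix $\delta\in(0,1/2)$, and let $|\cdot|$ be the Euclidean norm. Adding $\delta|y|^{2j}$ to a near minimizer in (1) gives a polynomial $Q$ of degree $2j$ with
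$$
Q(y)\ge\psi(y)+\delta|y|^{2j}\ \text{ on }\mathcal H,\qquad Q\le c_{j,k}+2\delta\ \text{ on }\Sigma.\tag{3}
$$
Set $c_\delta=(c_{j,k}+2\delta)(1+6\delta)$, $y_0=(1/k,\ldots,1/k)$, and $\mathcal Cv=v-(\sum_sv_s)y_0$.

**Algorithm 1.** The test uses $2j+2$ independent Poisson samples.

1. **Partition.** In the continuous model, divide $[0,1]^d$ into congruent cubes whose side is a small multiple of $p^{1/\beta}$. Let $\mathcal P$ be the $L^2$ projection onto functions that are polynomials of degree less than $\beta$ on each cube.

   In the discrete model, let $\hat\pi_w$ be the treated count in stratum $w$ of the first sample, divided by the intensity. Split stratum $w$ at random into $1+\lceil m\hat\pi_w\rceil$ equally likely substrata. Divide $[0,1]$ into equal intervals, one per substratum, and replace $W$ by a uniform draw from the appropriate interval. Call these intervals cubes, and let $\mathcal P$ average over them.
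2. **Case density.** From the second sample, compute the unbiased projection estimator $\hat r$ of $\mathcal Pr$. On each cube $I$, set $\bar r=\hat r+2\delta(\hat r_I+p)$, where $\hat r_I$ is the average of $\hat r$ over $I$. If $\bar r$ is not positive, stop without rejecting.
3. **Moments.** From the remaining samples, compute independent unbiased projection estimators $\hat D^{(1)},\ldots,\hat D^{(2j)}$ of $\mathcal PD$. Put $\hat y^{(i)}=y_0+\mathcal C\hat D^{(i)}/\bar r$. Form $\hat Q(w)$ by replacing each monomial $y_{s_1}\cdots y_{s_i}$ of $Q$ with $\hat y^{(1)}_{s_1}(w)\cdots\hat y^{(i)}_{s_i}(w)$.
4. **Decision.** Reject if $\int\bar r\,\hat Q>(c_\delta+\delta)p$.

Appendix B shows that both error probabilities tend to zero, uniformly over the model, when alternatives satisfy $\Psi\ge(c_\delta+8\delta)p$.

### 3.3 Discussion of the Conditions

**Condition (A4).** This asks that $np/m$, which governs the average number of cases per stratum, grow faster than $\log m$. Individual strata may contain no cases. In the continuous model with $\beta>d/2$ and $p\to0$, it follows from (A5), because then $np/m\gg m^{\beta/d-1/2}$.

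**Condition (A5).** This selects a step. In the continuous model with $p=n^{-a}$, it reads $a_{j+1}<a<a_j$, where $a_j=\beta/\{2\beta+d-d/(2j)\}$. The steps thus run from the nonparametric testing exponent $a_1=2\beta/(4\beta+d)$ down to the estimation exponent $\beta/(2\beta+d)$.

## 4 Biomarker with Many Levels

We now work in the discrete model with arbitrary $m\ge1$ and $k\ge2$. Write $K=mk$, and assume:

- **(A6)** $p\le1/2$, $n\ge K\log K$, and $np\ge m\log(em)$.

Define
$$
R=\frac{np^2k}{m},\qquad L=\log\big(e+\min\{np^2,K\}\big),\qquad J=1+\frac{L}{\log(e+L/R)},
$$
$$
\Delta=\frac1{J^2}\min\Big\{kp,\sqrt{\frac{KL}{n}}\Big\},\qquad \rho^2=\frac{\sqrt K}{n}+\Delta\min\{p,\Delta\}.
$$
The quantity $J$ is the order of the number of useful moments.

**Theorem 3 (Finite-Sample Detection Limit).** *There are constants $0<c<C<\infty$, depending only on $\alpha$, such that $c\rho\le\epsilon^\star\le C\rho$ in the discrete model whenever (A6) holds.*

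The main regimes are listed below, and the formula for $\rho$ also covers the transitions between them. In the second row $\eta>0$ is fixed, and the constants depend on it.

| Range of $np^2$ | Order of $\epsilon^\star$ |
|---|---|
| $np^2\le\max\{1,\sqrt{m/k}\}$ | $K^{1/4}n^{-1/2}$ |
| $\sqrt{m/k}\le np^2\le(m/k)^{1-\eta}$, with $m\ge k$ | $p\sqrt k$ |
| $\max\{1,Lm/k\}\le np^2\le K/L^3$ | $\{p^2K/(nL^3)\}^{1/4}$ |
| $np^2\ge\max\{Lm/k,K/L^3\}$ | $\{K/(n\log^3K)\}^{1/2}$ |

Strata and biomarker levels are not interchangeable. The plateau $p\sqrt k$, which involves neither $n$ nor $m$, arises when strata far outnumber levels. Combining the two theorems also gives the order of every step.

**Corollary 4.** *Up to universal constant factors, $c_{j,k}$ equals $\min\{\sqrt k/j,\ k/j^2\}$ for all $j\ge1$ and $k\ge2$. In particular, the staircase has infinitely many distinct heights for every $k$.*

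The test for Theorem 3 uses a small constant $c_0$ and large constants $C_1,\ldots,C_4$, which depend only on $\alpha$. Put
$$
\tau=\min\{1,\sqrt{R/J}\},\qquad \ell=2\max\{1,\lfloor c_0(J-1)\rfloor\},
$$
$$
F(x)=T_\ell(1-x)-1+\ell^2x\,\mathbf 1\{p\le\Delta\}.
$$

**Algorithm 2.** The test uses four independent Poisson samples. Here $n$ denotes their intensity.

1. **Splitting.** Let $N_w$ be the number of untreated cases in stratum $w$ of the first sample. Split that stratum at random into $1+\lfloor mN_w/(np)\rfloor$ equally likely substrata. A *cell* is a pair consisting of a substratum and a biomarker level. In the other samples, add independent Poisson$(n/K)$ counts to the treated and crossover counts in each cell $i$. Call the results $X_i$ and $X_i^c$.
2. **Diffuse violations.** Divide the counts of the second sample at random into $\ell$ blocks. Let $Z_{i1},\ldots,Z_{i\ell}$ be the signs of $X_i-X_i^c$ in these blocks, and let $\theta_i$ be their common mean. Estimate $F(\theta_i/(C_1\tau))$ by replacing each power $\theta_i^l$ with $Z_{i1}\cdots Z_{il}$. Reject if the sum $U$ of these estimates exceeds $C_2K\rho^2/\Delta^2$.
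3. **Concentrated violations.** Select the cells with $X_i^c-X_i>C_3\sqrt{\ell(X_i+X_i^c)}$ in the third sample. Reject if, in the fourth sample, the sum of $X_i^c-X_i$ over the selected cells exceeds $C_4\sqrt n$.

This test needs only an upper bound on the event probability, which can be estimated from held-out subjects. If the true probability $p$ satisfies (A6), a binomial upper confidence limit lies between $p$ and a constant multiple of $p$ with high probability. Using it changes $\rho$ by a bounded factor.

## 5 Discussion

We have determined the sensitivity of the best possible check of the crossover assumption for a discrete biomarker. Relative to the event probability, this sensitivity is governed by $np^2$ and not by the number of cases. Under (A6), Theorem 3 gives $\epsilon^\star/p\ge cK^{1/4}/\sqrt{np^2}$. A trial with 30,000 subjects and a 1% event rate has $np^2=3$, so a failure to reject in such a trial should be read cautiously. Conditioning on richer covariates can expose more violations, and our theorems quantify what this costs in power.

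Our results assume 1:1 randomization and complete biomarker sampling. They give no exact constant at the boundaries between steps, and they do not cover trials with very few cases per stratum. In the continuous model, the level of the test relies on the smoothness assumption. A continuous biomarker can be binned without creating a violation, but we make no optimality claim for that problem. The algorithms were designed to attain the limits and have not been tuned for practice. Finally, by Theorem 1, a failure of (A3) that leaves $\Psi=0$ cannot be detected at any sample size.

# Appendix

## A Preliminaries

### A.1 Falsifiability

*Proof of Theorem 1.* For any compatible $P^F$, the difference $g_s(w)-f_s(w)$ is at most the density of $\{W=w,Y_0=0,S_0^c=s,S_1\ne s\}$. Summing and integrating gives $\Psi(P)\le P^F(Y_0=0,S_0^c\ne S_1)$.

To attain equality, note that $(f_1,\ldots,f_k)$ and $(g_1,\ldots,g_k,r)$ have the same total at each $w$. Put mass $\min(f_s,g_s)$ on $\{Y_0=0,S_1=S_0^c=s\}$, and couple the remaining masses independently. Then draw $Y_1$ from the observed law of $Y$ given $A=1$, $W$ and $S=S_1$. If $\Psi(P)=0$, this distribution has $S_0^c=S_1$ on $\{Y_0=0\}$, so it satisfies (A3). Conversely, (A3) makes $g_s$ the density of $\{W=w,Y_0=0,S_1=s\}$, which is at most $f_s$. ∎

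### A.2 Poisson Samples and Mixtures

For $\gamma<1$, a Poisson$(\gamma n)$ variable exceeds $n$ with probability at most $\gamma$, and this probability tends to zero as $n\to\infty$. Conversely, for large $C$, a Poisson sample of intensity $Cn$ contains at least $n$ subjects with probability close to one, uniformly in $n$. Multiplying $n$ by a constant preserves (A4) and (A5), and changes $L$, $J$, $\Delta$ and $\rho$ by bounded factors. We may therefore work with Poisson samples and write $n$ for their intensity. In the upper bound of Theorem 3, the sample size conditions in (A6) then hold up to a factor depending on $\alpha$.

Let $\mathbb Q_x$ be the law of a Poisson process with intensity $\lambda_0+\sum_sx_s\chi_s\ge0$, where $\int\chi_s\chi_{s'}/\lambda_0=\Lambda\mathbf 1\{s=s'\}$. The Poisson likelihood formula gives
$$
\int d\mathbb Q_x\,d\mathbb Q_{x'}/d\mathbb Q_0=e^{\Lambda\langle x,x'\rangle}.
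$$
Write $\mathbb Q_\pi$ for the mixture over a compactly supported prior $\pi$, and let $\mathsf h^2(\mathbb Q,\mathbb Q')=\int(\sqrt{d\mathbb Q}-\sqrt{d\mathbb Q'})^2$. If $\pi'(\{0\})\ge a$, then bounding $\mathsf h^2$ by the chi-squared divergence gives
$$
\mathsf h^2(\mathbb Q_\pi,\mathbb Q_{\pi'})\le\frac{\|\pi-\pi'\|_\Lambda^2}{a},\qquad
\|\zeta\|_\Lambda^2\equiv\sum_{i\ge0}\frac{\Lambda^i}{i!}\iint\langle x,x'\rangle^i\,d\zeta(x)\,d\zeta(x').\tag{A.1}
$$
Recall that $\mathsf h^2$ is jointly convex and subadditive over products, and that $\mathsf h$ bounds the total variation distance.

Suppose that one prior on the model is supported on $\{\Psi=0\}$ and another gives probability at least $1-\eta$ to $\{\Psi\ge\epsilon\}$. If their mixtures are within Hellinger distance $\eta$, then the two maximal error probabilities of any test sum to at least $1-2\eta$. Since $\alpha<1/2$, this proves $\epsilon^\star\ge\epsilon$ when $\eta$ is small enough.

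### A.3 Chebyshev Polynomials

We use the following standard facts (Rivlin, 1990). A polynomial of degree at most $\ell$ that is bounded in absolute value by one on $[-1,1]$ is at most $T_\ell(u)$ at each $u\ge1$. Also, $T_{2j}=2T_j^2-1$, $T_\ell(2)\le4^\ell$, and $|T_\ell'|\le T_\ell'(1)=\ell^2$ on $[-1,1]$. All derivatives of $T_\ell$ at $1$ are nonnegative, and $T_\ell''(1)=\ell^2(\ell^2-1)/3$.

## B Exact Detection Limit

The lower bound uses one lemma, which is proved after the theorem. Note that (1) gives $c_{0,k}=\infty$.

**Lemma B.1.** *Let $j\ge0$ and $c<c_{j,k}$. There are compactly supported probability measures $\nu_0$ on $\Sigma$ and $\nu_1$ on $\mathcal H$ that have the same moments up to degree $2j+1$ and satisfy $\int\psi\,d\nu_1>c$.*

*Proof of Theorem 2.* Constants in this proof may depend on $j,k,d,\beta,B,\delta$ and the chosen polynomial or priors. They do not depend on $P$.

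**Upper bound: the preliminary estimates.** Let $m'$ be the number of cubes. We first show that, with probability tending to one, $m'\asymp m$, the density of $W$ is bounded, and
$$
\max_s\|D_s-\mathcal PD_s\|_\infty\le\delta p/(2k).\tag{A.2}
$$
In the continuous model this follows from Taylor's theorem and the choice of side length. In the discrete model, $n/m\gg\log m$, so Poisson tail bounds give $P(W=w)\le2\hat\pi_w+1/m$ for all $w$, and $\sum_w\hat\pi_w\le2$. Each substratum then has probability at most $2/m$, and $m\le m'\le4m$. The new covariate has density at most $8$, and $D=\mathcal PD$. The transformation changes neither $\Psi$ nor $\int r$.

Let $r_I$ be the average of $r$ on a cube $I$. Take a basis for the polynomials on $I$ that is orthonormal under the uniform distribution on $I$. Its elements are uniformly bounded. Each coefficient of $\hat r$ is a Poisson integral with variance $O(mr_I/n)$ and jumps $O(m/n)$. Bernstein's inequality, a union bound and (A4) show that, with probability tending to one, simultaneously for all $I$,
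$$
\sup_I|\hat r-\mathcal Pr|\lesssim\sqrt{\frac{r_I\,m\log m}{n}}+\frac{m\log m}{n}=o(r_I+p).
$$
By (A.2), $|r-\mathcal Pr|\le\delta p/2$. Also $|\mathcal Pr|\lesssim r_I$ on $I$, because $r\ge0$. Hence, eventually, on every cube $I$,
$$
\delta(r_I+p)\le\bar r-r\le3\delta(r_I+p),\qquad \bar r\asymp r_I+p.\tag{A.3}
$$
In particular, $\int(\bar r-r)\le6\delta p$. We condition on the first two samples and assume that these bounds hold.

**Upper bound: the mean.** Put $y=y_0+\mathcal C\mathcal PD/\bar r$, which takes values in $\mathcal H$. The test statistic has mean $\Theta=\int\bar r\,Q(y)$. Since $\mathcal CD=D-ry_0$,
$$
\bar ry-D=(\bar r-r)y_0+\mathcal C(\mathcal PD-D).
$$
By (A.2) and (A.3), the coordinates of this vector are nonnegative, and they sum to $\bar r-r$. Thus $y\in\Sigma$ under the null hypothesis, and in general $\bar r\psi(y)\ge\psi(D)-(\bar r-r)$. It follows from (3) that
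$$
\Theta\le c_\delta p\ \text{ if }\Psi=0,\qquad \Theta\ge\Psi-6\delta p\ \text{ for every }P.\tag{A.4}
$$

**Upper bound: the variance.** Let $\sigma^2=m/(np^2)$. Condition (A5) gives $\sigma\to\infty$ and $\sigma^{4j}=o(m)$. Because the density of $W$ is bounded, each coordinate of $\hat y^{(i)}(w)$ has variance at most $v(w)$, where $v\asymp p^2\sigma^2/\bar r^2\lesssim\sigma^2$. The estimate of a monomial of degree $i$ has variance at most $(|y|^2+v)^i-|y|^{2i}$. Therefore
$$
\bar r^2\operatorname{Var}\hat Q\lesssim p^2\sigma^2\big(\sigma^{4j-2}+|y|^{4j-2}\big).
$$

Let $M_I=\sup_I|y|$. On $I$, the function $\bar ry$ is a polynomial of bounded degree, and $\bar r$ is constant up to a bounded factor. Equivalence of norms on polynomials gives $M_I^{2j}\lesssim m\int_I|y|^{2j}$. By (3) and $\bar r\ge\delta p$, we obtain $\sum_IM_I^{2j}\lesssim m\Theta/p$. Since $2-1/j\ge1$, also $\sum_IM_I^{4j-2}\lesssim(m\Theta/p)^{2-1/j}$.

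Different cubes contribute independently. Applying Cauchy–Schwarz within each cube gives
$$
\operatorname{Var}\int\bar r\hat Q
\lesssim\frac{p^2\sigma^2}{m^2}\sum_I\big(\sigma^{4j-2}+M_I^{4j-2}\big)
\lesssim\frac{\sigma^{4j}}m\,p^2+\frac{\sigma^2}{m^{1/j}}\,p^{1/j}\Theta^{2-1/j}
=o(p^2+\Theta^2).
$$
By (A.4) and Chebyshev's inequality, the rejection probability tends to zero when $\Psi=0$, and to one when $\Psi\ge(c_\delta+8\delta)p$. Both limits are uniform. Letting $\delta\downarrow0$ proves $\limsup\epsilon^\star/p\le c_{j,k}$.

**Lower bound.** Let $j\ge0$, and assume (A4) and $np^2=o(m^{1-1/(2j+2)})$. These imply $p\to0$. Take $0\le c<c_{j,k}$ and the measures of Lemma B.1; if $c_{j,k}=0$ there is nothing to prove. Replace each $\nu_i$ by $(1-\delta)\nu_i+\delta\,\mathrm{Dirac}(y_0)$.

In the continuous model, divide $[0,1]^d$ into $m'\asymp m$ congruent cubes whose side $h$ is a large multiple of $p^{1/\beta}$. Let $\varphi_I$ be rescaled copies of a smooth function with values in $[0,1]$, supported inside $I$ and equal to one on at least a fraction $1-\delta$ of $I$. In the discrete model, identify the strata with $m$ equal subintervals of $[0,1]$ and take $\varphi_I=\mathbf 1_I$. Draw $y_I$ independently from $\nu_i$, and set
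$$
r=p,\qquad g=(1-p)y_0,\qquad f=y_0+p\sum_I\varphi_I\,(y_I-y_0).
$$
Let $Y=0$ for treated subjects. Then $W$ is uniform, and $f\ge0$ eventually. In the continuous model, the Hölder norm of $D$ is $O(ph^{-\beta})$, which is at most $B$ by the choice of $h$. These distributions therefore belong to the model.

Under $\nu_0$, convexity of $\Sigma$ gives $\Psi=0$. Under $\nu_1$, the law of large numbers gives $\Psi\ge(1-\delta)^2cp$ with probability tending to one.

Only the treated process depends on the $y_I$. On each cube it has the form of Section A.2, with $x=y_I-y_0$ and $\Lambda=nkp^2\int\varphi_I^2\lesssim np^2/m\to0$. The terms of degree at most $2j+1$ in (A.1) vanish. The squared Hellinger distance between the full mixtures is thus $O\{m(np^2/m)^{2j+2}\}=o(1)$. Letting $\delta\downarrow0$ and $c\uparrow c_{j,k}$ proves $\liminf\epsilon^\star/p\ge c_{j,k}$. The case $j=0$ is the second claim of the theorem.

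**Binary biomarker.** Write $y=\big((1+u)/2,(1-u)/2\big)$. Then $\Sigma=\{|u|\le1\}$ and $\psi=(|u|-1)^+/2$. If $c$ is the right side of (2), then $Q=cT_j^2$ is feasible in (1), so $c_{j,2}\le c$.

Conversely, let $Q$ be feasible, with maximum $c'$ on $\Sigma$. Then $c'>0$ and $|2Q/c'-1|\le1$ on $[-1,1]$. For $u\ge1$ it follows that
$$
(u-1)/2\le Q(u)\le c'\{1+T_{2j}(u)\}/2=c'T_j(u)^2.
$$
Hence $c'\ge c$. ∎

*Proof of Lemma B.1.* For $t\ge1$, let $\mathcal H_t=\{y\in\mathcal H:|y|\le t\}$, which contains $\Sigma$. Consider $\int Q\,d\nu_0+\int(\psi-Q)\,d\nu_1$, where $Q$ has degree at most $2j+1$ and $\nu_0,\nu_1$ are probability measures on $\Sigma$ and $\mathcal H_t$. This expression is continuous and affine in $Q$ and in the pair of measures, and the set of pairs is convex and weakly compact. By the minimax theorem (Sion, 1958), the supremum of $\int\psi\,d\nu_1$ over pairs with matching moments equals
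$$
\inf_Q\Big\{\max_\Sigma Q+\max_{\mathcal H_t}(\psi-Q)\Big\}.
$$

Suppose that the lemma fails. After adding constants, we obtain polynomials $Q_t$ with $Q_t\ge\psi$ on $\mathcal H_t$ and $0\le Q_t\le c+1/t$ on $\Sigma$. The supremum over $\Sigma$ is a norm on polynomials of degree at most $2j+1$ on $\mathcal H$. A subsequence therefore converges to some $Q$ with $Q\ge\psi\ge0$ on $\mathcal H$ and $Q\le c$ on $\Sigma$. A nonnegative polynomial has even degree, so $Q$ has degree at most $2j$. This gives $c_{j,k}\le c$, a contradiction. ∎

## C Finite-Sample Detection Limit

We state two lemmas, and defer their proofs to the end of this appendix.

**Lemma C.1.** *Let $X$ and $X^c$ be independent Poisson variables with means $a$ and $b$. Then $\theta=\mathbb E\operatorname{sign}(X-X^c)$ has the sign of $a-b$, and, with universal constants,*
$$
|\theta|\asymp\min\big\{1,\ |a-b|/\sqrt{1+a+b}\big\}.
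$$

**Lemma C.2.** *Let $\ell\ge2$ be an integer and $0<t\le M/(2\ell^2)$. There are probability measures $\nu_0$ on $[0,M]$ and $\nu_1$ on $[-t,M]$ with the same first $\ell$ moments. Each has mass at least $1/2$ at zero, and*
$$
\nu_1(\{-t\})\ge\frac1{24},\qquad\int xe^{\ell x/(2M)}\,d\nu_0(x)\le\frac{2t^2\ell^2}{M}.
$$

*Proof of Theorem 3.* We first record that
$$
J\le2L\le6\log K,\qquad\log(e/\tau)\asymp\log(e+L/R),\qquad\Delta\asymp\tau\sqrt{K/(nJ^3)}.\tag{A.5}
$$
The first relation is immediate. For the others, note that $\Delta=J^{-2}\sqrt{K\min(R,L)/n}$. If $R\ge L$, then $J\asymp L$ and $\tau\asymp1$. If $z=L/R>1$, then $z/\log(e+z)\le J/R\le2z$, so $\tau\asymp\sqrt{R/J}$ and $\log(e/\tau)\asymp\log(e+z)$.

**Upper bound: splitting.** Let $\gamma=\alpha/10$. Constants in the upper bound depend only on $\alpha$. With probability at least $1-2\gamma$,
$$
\sum_wN_w\le np/\gamma\qquad\text{and}\qquad nr(w)\le2N_w+8\log(m/\gamma)\ \text{ for all }w.
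$$
These follow from Markov's inequality and the bound $\Pr\{\mathrm{Poisson}(a)\le a/2\}\le e^{-a/8}$. Condition on a first sample for which they hold. There are then $O(K)$ cells, and by (A6) each substratum has an expected case count of $O(np/m)$.

Let $b_i=\mathbb E(X_i-X_i^c)$ and $v_i=\mathbb E(X_i+X_i^c)$. Then
$$
v_i\ge\frac{2n}K,\qquad\sum_iv_i\lesssim n,\qquad\sum_ib_i^-=n\Psi,\qquad\sum_ib_i^+\le n(p+\Psi).
$$
Under the null hypothesis, the $b_i$ in a substratum are nonnegative and sum to its expected case count, so $0\le b_i\lesssim np/m$.

Since $v_i\gtrsim\ell$ and $\ell\asymp J$, Lemma C.1 gives $|\theta_i|\asymp\min\{1,|b_i|/\sqrt{\ell v_i}\}$. Put $x_i=\theta_i/(C_1\tau)$. For large $C_1\ge1$, the null hypothesis and (A.5) imply
$$
0\le x_i\le1,\qquad\ell^2\sum_ix_i\lesssim\frac{\ell^{3/2}p\sqrt{nK}}{\tau}\asymp\frac{Kp}{\Delta}.
$$

**Upper bound: the polynomial statistic.** Let $q(x)=T_\ell(1-x)-1$. Because $\ell$ is even, Section A.3 gives $q\ge-2$ and $q(x)+\ell^2x\ge0$ on $\mathbb R$. Also $q\le0$ on $[0,1]$, and
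$$
q(x)\ge q(x)+\ell^2x\ge\ell^4x^2/8\qquad\text{for }x\le0.
$$
Treating $p\le\Delta$ and $p>\Delta$ separately, we obtain
$$
\mathbb EU\le CK\min\{1,p/\Delta\}\ \text{ if }\Psi=0,\qquad
\mathbb EU\ge\frac{\ell^4}8\sum_i(x_i^-)^2-CK\min\{1,p/\Delta\}\ \text{ for every }P.\tag{A.6}
$$
By (A.5), the scale $V=K\rho^2/\Delta^2$ of the threshold satisfies
$$
V\asymp\sqrt K\,J^3\tau^{-2}+K\min\{1,p/\Delta\}\gtrsim\sqrt K\big(\tau^{-2}+\min\{\sqrt K,p\sqrt n\}\big).
$$

The absolute coefficients of $F$ sum to at most $T_\ell(2)\le4^\ell$. The summands of $U$ are therefore independent and bounded by $(4/\tau)^\ell$. If $\ell=2$, this bound is $16\tau^{-2}$. If $\ell>2$ and $c_0$ is small, (A.5) shows that it is at most $e^{L/2}\lesssim1+\min\{\sqrt K,p\sqrt n\}$. In both cases $U$ has standard deviation $O(V)$.

For large $C_2$, step 2 thus has level at most $\gamma$. Given the selected cells, the statistic of step 3 has variance $O(n)$, and its mean is nonpositive under the null hypothesis. For large $C_4$, that step also has level at most $\gamma$.

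**Upper bound: power.** Suppose that $\Psi\ge C^\star\rho$, where $C^\star\ge1$ is chosen last. Call a cell *strong* if $b_i^->C_5\sqrt{\ell v_i}$, where $C_5$ is specified below.

First suppose that the cells that are not strong carry at least half of $\sum_ib_i^-$. By Cauchy–Schwarz over those cells,
$$
\ell^4\sum_i(x_i^-)^2\gtrsim\frac{\ell^3}{\tau^2}\cdot\frac{(n\Psi/2)^2}{\sum_iv_i}\gtrsim\frac{K\Psi^2}{\Delta^2}\ge(C^\star)^2V.
$$
By (A.6), step 2 rejects with probability at least $1-\gamma$ when $C^\star$ is large.

Now suppose that the strong cells carry at least half. A cell with $b_i>0$ is selected with probability at most $e^{-C_3^2\ell/2}$, by Hoeffding's inequality given $X_i+X_i^c$. Chebyshev's inequality also bounds this probability by $v_i/b_i^2$. The expected sum of $b_i^+$ over selected cells is therefore at most
$$
e^{-C_3^2\ell/4}\sum_i\min\{b_i^+,\sqrt{v_i}\}
\lesssim e^{-C_3^2\ell/4}\,n\big(\Psi+\min\{p,\sqrt{K/n}\}\big)
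\lesssim e^{-C_3^2\ell/4}J^2n\Psi.
$$
The last step uses $\rho\ge\min(p,\Delta)\ge J^{-2}\min\{p,\sqrt{K/n}\}$. Choose $C_3$ so that this expectation is at most $\gamma n\Psi/8$.

A strong cell has $X_i^c-X_i\ge b_i^-/2$ except with probability at most $4/C_5^2$. It has $X_i+X_i^c\le4v_i/\gamma$ except with probability at most $\gamma/4$. For large $C_5$, it is thus selected with probability at least $1-\gamma/2$. Two applications of Markov's inequality show that, with probability at least $1-2\gamma$, the sum of $-b_i$ over selected cells is at least $n\Psi/4-n\Psi/8$. Since $\Psi\ge C^\star/\sqrt n$, step 3 then rejects with probability at least $1-\gamma$ when $C^\star$ is large.

Adding the failure probabilities, including that of Section A.2, proves the upper bound.

**Lower bound: a submodel.** Let $k'=k-1$. For $x\in[-1,1]^{m\times k'}$, take $r(w)=p/m$ and
$$
g_s(w)=\frac1{4mk'},\qquad f_s(w)=\frac{1+x_{ws}}{4mk'}\qquad(s\le k'),
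$$
$$
g_k(w)=\frac{3/4-p}m,\qquad f_k(w)=\sum_{s\le k'}\frac{3-x_{ws}}{4mk'}.
$$
Let $Y=0$ for treated subjects, and put $b=4k'p$. The null hypothesis holds if every row $x_w$ is nonnegative with $|x_w|_1\le b$. In general, $\Psi\ge\sum_{w,s}x_{ws}^-/(4mk')$.

We reveal the treated count at level $k$ as $k'$ independent Poisson summands, one for each term of $f_k(w)$. This can only help a test. The coordinates $x_{ws}$ now govern independent experiments of the form in Section A.2, with $\Lambda=n/(3mk')$.

Let $\eta\le1/16$ be small in terms of $\alpha$. Implied constants below are universal. If $K\le1/\eta$, then $\rho\lesssim(\eta n)^{-1/2}$. It suffices in that case to compare $x\equiv0$ with $x\equiv-\eta/\sqrt n$, whose chi-squared divergence is $e^{\eta^2/3}-1$. Assume from now on that $K>1/\eta$.

For the first term of $\rho^2$, compare $x\equiv0$ with independent symmetric signs $x_{ws}=\pm t$, where $t^2=\eta\sqrt K/n$, as in Paninski (2008). The chi-squared divergence is $\cosh(\Lambda t^2)^{mk'}-1=O(\eta^2)$, and $\Psi\ge t/16$ with probability $1-O(\eta)$. Hence $\epsilon^\star\ge t/16$.

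**Lower bound: moment matching.** For the second term, redefine $\ell=\lceil C_0J\rceil$ for a large universal $C_0$, and set
$$
M=\eta\min\{b,\sqrt{J/\Lambda}\},\qquad t_0=M/\ell^2,\qquad t=\eta\sqrt{t_0\min(p,t_0)},
$$
$$
\mu=\frac{2t^2}{t_0},\qquad\vartheta=\frac{\ell}{2M},\qquad\omega=\frac{8\Lambda M^2}{\ell}.
$$
By (A6) and (A.5), $M\le1$ and $t_0\asymp\eta\Delta$. Since $\Lambda b^2\le6R$, we have $\omega\le48\eta^2\tau^2\le\tau/e$. For large $C_0$, it follows that
$$
\omega^\ell\le e^{-L},\qquad n\mu^2\lesssim\eta^4\min\{np^2,K\}\le\eta^4e^L,\qquad k'\mu\le b/2.\tag{A.7}
$$

Take $\nu_0,\nu_1$ from Lemma C.2. Their second moments are equal and at most $M\mu$. Their $i$th moments therefore differ by at most $2\mu M^{i-1}$ for $i>\ell$. Using $i!\ge(i/e)^i$, we get
$$
\|\nu_1-\nu_0\|_\Lambda^2\le4\Lambda\mu^2\sum_{i\ge\ell}\omega^i\le8\Lambda\mu^2\omega^\ell.\tag{A.8}
$$
Let $\bar\nu_i=\nu_i^{\otimes k'}$. For a row $x\sim\bar\nu_0$, Lemma C.2 and the inequality $e^z\le1+ze^z$ give
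$$
\mathbb Ee^{\vartheta|x|_1}\le e^{\vartheta k'\mu}\le e^{\vartheta b/2},\qquad
\mathbb E\big[x_se^{\vartheta|x|_1}\big]\le\mu e^{\vartheta b/2}.\tag{A.9}
$$

**Lower bound: enforcing the constraint in every stratum.** The measure $\bar\nu_0$ is not yet a null prior, because $|x|_1$ may exceed $b$. Conditioning on $|x|_1\le b$ would change its moments. Instead, we replace each offending point by a signed combination of points on the same ray.

For $|x|_1>b$, let $u_l=lb/(\ell|x|_1)$ for $l=0,\ldots,\ell$. Let $\lambda_l$ be the Lagrange weights that evaluate a polynomial of degree at most $\ell$ at $1$ from its values at these nodes. Then
$$
\sum_l|\lambda_l|\le\sum_l\frac{(\ell|x|_1/b)^\ell}{l!\,(\ell-l)!}\le\Big(\frac{2e|x|_1}{b}\Big)^\ell\le e^{2\ell|x|_1/b}\le e^{\vartheta|x|_1/4},\tag{A.10}
$$
where the last step uses $M\le b/16$. Define the signed measures
$$
\xi=\int_{|x|_1>b}\sum_l\lambda_l\,\mathrm{Dirac}(u_lx)\,d\bar\nu_0(x),\qquad
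\zeta=\bar\nu_0\big|_{\{|x|_1>b\}}-\xi.
$$
The measure $\xi$ is supported on null rows, and $\zeta$ has total mass zero. By (A.9) and (A.10), the total variation of $\xi$ is at most $e^{-\vartheta b/4}\le e^{-1/(4\eta)}\le\eta$.

With $\xi=\xi^+-\xi^-$, let $\pi_0$, $\pi_*$ and $\pi_1$ be the normalizations of
$$
\bar\nu_0\big|_{\{|x|_1\le b\}}+\xi^++\eta\,\mathrm{Dirac}(0),\qquad
\bar\nu_0+\xi^-+\eta\,\mathrm{Dirac}(0),\qquad
\bar\nu_1+\xi^-+\eta\,\mathrm{Dirac}(0).
$$
These three measures have the same total mass, which lies in $[1,1+2\eta]$. The second minus the first is $\zeta$, and $\pi_0$ is supported on null rows.

We next bound $\|\zeta\|_\Lambda$. Put $e_i(x)=1-\sum_l\lambda_lu_l^i$. This vanishes for $i\le\ell$, and $|e_i(x)|\le2e^{\vartheta|x|_1/4}$ by (A.10). For independent $x,x'\sim\bar\nu_0$ and $v=\langle x,x'\rangle\ge0$,
$$
\|\zeta\|_\Lambda^2=\mathbb E\Big[\sum_{i>\ell}\frac{(\Lambda v)^i}{i!}\,e_i(x)e_i(x');\ |x|_1>b,\ |x'|_1>b\Big].
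$$
Since $\omega\le1$ and $2v\le M(|x|_1+|x'|_1)$,
$$
\sum_{i>\ell}\frac{(\Lambda v)^i}{i!}\le\Lambda v\,\frac{(\Lambda v)^\ell}{\ell!}\,e^{\Lambda v}\le\Lambda v\,\omega^\ell e^{2\Lambda v/\omega}\le\Lambda v\,\omega^\ell e^{\vartheta(|x|_1+|x'|_1)/4}.
$$
On the event in the expectation, $|x|_1+|x'|_1>2b$. Together with (A.9), this gives
$$
\|\zeta\|_\Lambda^2\le4\Lambda\omega^\ell e^{-\vartheta b}\,\mathbb E\big[v\,e^{\vartheta(|x|_1+|x'|_1)}\big]\le4k'\Lambda\mu^2\omega^\ell.\tag{A.11}
$$

Convexity, subadditivity, (A.1) and (A.8) give $\mathsf h^2(\mathbb Q_{\pi_1},\mathbb Q_{\pi_*})\lesssim k'\Lambda\mu^2\omega^\ell$. By (A.1) and (A.11), $\mathsf h^2(\mathbb Q_{\pi_*},\mathbb Q_{\pi_0})\lesssim\eta^{-1}k'\Lambda\mu^2\omega^\ell$. Drawing the $m$ rows independently and using (A.7), we conclude that
$$
\mathsf h^2\big(\mathbb Q_{\pi_1}^{\otimes m},\mathbb Q_{\pi_0}^{\otimes m}\big)\lesssim\eta^{-1}n\mu^2\omega^\ell\lesssim\eta^3.
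$$

Finally, a draw from $\pi_1^{\otimes m}$ can be generated by drawing every entry from $\nu_1$ and then replacing each row with probability at most $2\eta$. With probability $1-O(\eta)$, at least $1/48$ of the original entries equal $-t$, and at most $1/96$ of the rows are replaced. These two claims follow from Chebyshev's and Markov's inequalities. On that event $\Psi\ge t/384$. Since $t\gtrsim\eta^2\sqrt{\Delta\min(p,\Delta)}$, Section A.2 completes the proof. ∎

*Proof of Corollary 4.* Fix $j$ and $k$. Take $\alpha=1/4$, $p=1/m$ and $n=\lceil m^{3-1/(2j+1)}\rceil$, and let $m\to\infty$. Conditions (A4) and (A5) hold, and (A6) holds eventually. Also $J\to2j+1$, $\sqrt K/n=o(p^2)$, and eventually $\Delta=kp/J^2$. Hence
$$
\rho/p\longrightarrow\min\big\{\sqrt k/(2j+1),\ k/(2j+1)^2\big\}.
$$
The claim follows by comparing Theorems 2 and 3. ∎

*Proof of Lemma C.1.* By symmetry, assume $a\ge b$. In distribution, $X-X^c=Z+N$, where $Z$ is the difference of two independent Poisson$(b)$ variables and $N$ is an independent Poisson$(a-b)$ variable. Since $Z$ is symmetric, $\theta=\Pr(-N<Z\le N)\ge0$.

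The largest atom of $Z$ is $O((1+b)^{-1/2})$, so $\theta\lesssim(a-b)/\sqrt{1+b}$. This proves the upper bound when $a-b\le1+b$. Otherwise $(a-b)/\sqrt{1+a+b}\ge1/\sqrt3$, and $\theta\le1$ suffices.

The law of $Z$ is symmetric and log-concave, so $(-N,N]$ contains its $2N$ most likely values. With $u=\lceil2\sqrt b\rceil$, Chebyshev's inequality gives $\Pr(|Z|\le u)\ge1/2$. Therefore
$$
\theta\ge\frac12\,\mathbb E\min\Big\{1,\frac{N}{u+1}\Big\}\ge\frac12\big(1-\mathbb Ee^{-N/(u+1)}\big)\gtrsim\min\Big\{1,\frac{a-b}{u+1}\Big\}.
$$
Since $u+1\lesssim\sqrt{1+a+b}$, the lower bound follows. ∎

*Proof of Lemma C.2.* By rescaling, assume $M=\ell^2$, so that $t\le1/2$. Let $\Pi(x)=\prod_{i=1}^\ell(1-x/i^2)$. Then $\Pi(t)>0$ and $0<\Pi(-t)\le e^{\pi^2/12}<3$. Let $\lambda_0,\ldots,\lambda_\ell$ be the Lagrange polynomials for the nodes $0,1^2,\ldots,\ell^2$. The signed measure
$$
\zeta=\frac{\mathrm{Dirac}(t)}{2\Pi(t)}+\frac{\mathrm{Dirac}(-t)}{2\Pi(-t)}-\sum_{i=0}^\ell w_i\,\mathrm{Dirac}(i^2),\qquad
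w_i=\frac{\lambda_i(t)}{2\Pi(t)}+\frac{\lambda_i(-t)}{2\Pi(-t)},
$$
annihilates all polynomials of degree at most $\ell$. Since $\lambda_0=\Pi$, we have $w_0=1$. For $i\ge1$,
$$
\frac{\lambda_i(x)}{\Pi(x)}=\frac{x}{(x-i^2)\,i^2\Pi'(i^2)},\qquad
\frac1{|i^2\Pi'(i^2)|}=\frac{2\,(\ell!)^2}{(\ell-i)!\,(\ell+i)!}=2\prod_{l=1}^i\Big(1-\frac i{\ell+l}\Big)\le2e^{-i^2/(2\ell)}.
$$
It follows that
$$
|w_i|\le\frac{2t^2}{i^4-t^2}\,e^{-i^2/(2\ell)}\le\frac{3t^2}{i^4}\,e^{-i^2/(2\ell)}.
$$

The negative part $\zeta^-$ is supported on the nodes, and its mass $a$ is at most $1+\frac34\sum_ii^{-4}<2$. The positive part has the same mass. Set
$$
\nu_0=\tfrac14\zeta^-+(1-a/4)\,\mathrm{Dirac}(0),\qquad\nu_1=\tfrac14\zeta^++(1-a/4)\,\mathrm{Dirac}(0).
$$
These measures have the required supports, moments and atoms at zero. Moreover, $\nu_1(\{-t\})=1/\{8\Pi(-t)\}\ge1/24$, and
$$
\int xe^{x/(2\ell)}\,d\nu_0(x)\le\frac34\,t^2\sum_{i\ge1}i^{-2}\le2t^2.\qquad∎
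$$
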